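\documentclass[12pt,a4paper]{article}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[height=25cm,width=16cm]{geometry}
\usepackage[T1]{fontenc}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\Vor}{Vor}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Optimal transport partitions with the most vertices ---\\ the case $p=1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal transport for the Euclidean cost from an absolutely continuous measure on $\RR^d$ to $n$ point masses divides space into the cells of an additively weighted Voronoi tessellation. We ask how many vertices this partition can have, a vertex being a point where $d+1$ cells meet transversally.

For $d\ge3$ and $n\ge d+3$ we prove the upper bound $(d-2)\,\Gamma(n,d+2)+2(n-d)$, where $\Gamma(n,D)$ is the number of facets of the cyclic $D$-polytope with $n$ vertices. In dimensions $3$, $4$ and $5$ this is the exact maximum, equal to $(n-2)(n-3)$, $2\binom{n-2}{3}$ and $(n-5)^3+(n-5)$, respectively. A suitable placement of the sites attains it for \emph{every} choice of positive masses and \emph{every} source density that has a finite first moment and a support with an interior point. For $d\ge6$ our bounds differ asymptotically by the factor $(d-2)/2$ if $d$ is even and $(d-2)/3$ if $d$ is odd, and the exact maximum remains open.

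\medskip\noindent
\textbf{MSC 2020} \, Primary 52C45; Secondary 49Q22, 52B05, 65D18.

\smallskip\noindent
\textbf{Key words and phrases:} Apollonius diagram; cyclic polytope; semi-discrete optimal transport; upper bound theorem.
\end{abstract}

\section{Introduction}

Semi-discrete optimal transport shares out a continuous distribution among finitely many sites of given capacities. Its solution is a tessellation of space, and geometric solvers rebuild such a tessellation at every iteration. The number of its vertices is therefore a basic measure of the size of the problem.

More precisely, let $\mu$ be an absolutely continuous probability measure on $\RR^d$ and let $\nu=\sum_{j=1}^n\nu_j\delta_{y_j}$ be a probability measure with $n$ atoms. An \emph{optimal transport partition} of order $p$ is a Borel partition $(C_j)$ of $\RR^d$ that minimizes
\[
 \sum_{j=1}^n\int_{C_j}\norm{x-y_j}^p\,\mu(dx)
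 \qquad\text{subject to }\mu(C_j)=\nu_j\text{ for all }j .
\]

For $p=2$ the solution is a power diagram \cite{AHA}, that is, the projection of a convex polyhedron in $\RR^{d+1}$ with at most $n$ facets. By McMullen's upper bound theorem \cite{McM70} it has at most $\Gamma(n,d+1)$ vertices, where $\Gamma(n,D)$ counts the facets of the cyclic $D$-polytope with $n$ vertices. Seidel \cite{Seidel} determined the exact maxima for ordinary Voronoi diagrams.

For $p=1$ the solution is an additively weighted Voronoi tessellation, also known as an Apollonius diagram \cite{GKPR,HS}. Hartmann and Schuhmacher \cite{HS} develop the theory in every dimension $d\ge2$ and implement a solver in the plane, where the tessellation has linear size. In higher dimensions Aurenhammer \cite{Aur} obtained the bound $O(n^{\lfloor d/2\rfloor+1})$ by lifting to a power diagram in $\RR^{d+1}$. Boissonnat and Karavelas \cite{BK} showed that a single cell has worst-case complexity $\Theta(n^{\lceil d/2\rceil})$, and Karavelas and Tzanaki \cite{KT} refined the corresponding bound for convex hulls of spheres with few radii. These works concern orders of growth, and they place no constraint on the masses of the cells.

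Here we are after the exact maximum, with $\mu$ and the masses prescribed. Aurenhammer's lifting places the vertices where the edges of a $(d+2)$-polytope cross a quadric. Allowing two crossings on every edge gives the bound $(d+2)\Gamma(n,d+2)$. We improve this to
\begin{equation}\label{eq:B}
 B_d(n)=(d-2)\,\Gamma(n,d+2)+2(n-d)
\end{equation}
for $d\ge3$ and $n\ge d+3$. For $d=3,4,5$ we then show that $B_d(n)$ is attained for all positive masses, provided $\mu$ has a finite first moment and its support has an interior point. Table~\ref{tab} lists the values.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
$d$ & exact maximum, $p=1$ & upper bound, $p=2$ & asymptotic ratio\\
\hline
$3$ & $(n-2)(n-3)$ & $n(n-3)/2$ & $2$\\
$4$ & $(n-2)(n-3)(n-4)/3$ & $(n-3)(n-4)$ & $n/3$\\
$5$ & $(n-5)^3+(n-5)$ & $n(n-4)(n-5)/6$ & $6$\\
\hline
\end{tabular}
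\caption{\label{tab}Numbers of vertices of optimal transport partitions with $n\ge d+3$ cells.}
\end{table}

Section~\ref{sec:setting} states the results. Section~\ref{sec:upper} proves the upper bound by showing that many edges of the polytope cannot contribute. It uses the lifting of \cite{Aur} in the homogeneous form familiar from Lie sphere geometry \cite{Cecil}. The passage to a subcomplex is in the spirit of Edelsbrunner's treatment of unions of balls \cite{Edel}, and the dimension count in Lemma~\ref{lem:edges} follows the tradition of Kalai \cite{Kalai} and McMullen \cite{McM93}. Section~\ref{sec:lower} gives the construction. It relies on Gale's evenness condition and on lexicographic liftings, both standard tools for neighborly polytopes; see \cite{Ziegler,Padrol}. Open questions are collected in Section~\ref{sec:discussion}.

\subsection{Why count vertices?}

The authors of \cite{HS} attribute the computational advantage of $p=2$ mainly to its flat cell boundaries, and they suggest exact integration over the cells as an improvement for $p=1$. Table~\ref{tab} shows that outside the plane there is also a combinatorial difference between the two costs. It limits every method that lists the vertices of the optimal partition, however efficiently the curved boundaries are handled.

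\subsection{Why prescribe the masses?}

In a transport problem the weights are not free: they are dictated by $\mu$ and the masses. One might hope that a uniform or Gaussian density together with equal masses excludes the worst tessellations. This is the situation of the goodness-of-fit partitions proposed in \cite[Section~6.3]{HS}. Our construction shows that in dimensions $3$, $4$ and $5$ such assumptions do not lower the maximum by even one vertex.

\section{Vertices of optimal transport partitions}\label{sec:setting}

Throughout, $d\ge3$. For distinct sites $y_1,\dots,y_n\in\RR^d$ and weights $w\in\RR^n$ put
\[
 f_j(x)=\norm{x-y_j}-w_j,\qquad
 \Vor_w(j)=\{x\in\RR^d: f_j(x)\le f_i(x)\text{ for all }i\}.
\]
Two different cells intersect in a Lebesgue null set. The vector $w$ is \emph{adapted} if $\mu(\Vor_w(j))=\nu_j$ for all $j$. We use the following result from \cite[Theorems~2 and~3]{HS}, which goes back to \cite{GKPR} for bounded domains. If $\mu$ is absolutely continuous with finite first moment, then an adapted vector exists, and the cells of any adapted vector form the $\mu$-a.e.\ unique optimal transport partition for $p=1$.

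The \emph{type} of a point $x$ is the set $J$ of indices of the cells containing it. We call $x$ a \emph{vertex} if it is not a site and the gradients $\nabla f_j(x)$, $j\in J$, affinely span $\RR^d$. The vertex is \emph{simple} if $|J|=d+1$. Each of the cells at a simple vertex has interior points arbitrarily close to it. So a simple vertex in the interior of $\supp\mu$ cannot be removed by changing the partition on a $\mu$-null set.

We will need the same notion for other families of functions. Let $g_1,\dots,g_n$ be $C^1$ functions on a manifold. A point $v$ is a \emph{corner of type $J$} if
\begin{itemize}
\item $g_j(v)=0$ for $j\in J$ and $g_j(v)>0$ for $j\notin J$, and
\item the differentials of the $g_j$, $j\in J$, form a basis of the cotangent space at $v$.
\end{itemize}
Corners are preserved by changes of coordinates and by multiplying the $g_j$ by positive $C^1$ functions. By the inverse function theorem they are also \emph{stable}: functions that are sufficiently $C^1$-close to the $g_j$ near $v$ have a corner of the same type close to $v$. A point $x$ other than a site is a simple vertex exactly if $(x,\min_jf_j(x))$ is a corner of the functions $(x,u)\mapsto f_j(x)-u$.

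The upper bound theorem \cite{McM70} states that a $D$-polytope with $n$ facets has at most
\[
 \Gamma(n,D)=\binom{n-\lceil D/2\rceil}{\lfloor D/2\rfloor}+\binom{n-\lfloor D/2\rfloor-1}{\lceil D/2\rceil-1}
\]
vertices. Here and below $\binom ab=0$ if $a<b$.

\begin{theorem}\label{thm:upper}
Let $d\ge3$ and $n\ge d+3$. Every additively weighted Voronoi tessellation of $\RR^d$ with $n$ sites has at most $B_d(n)$ vertices, where $B_d(n)$ is given by \eqref{eq:B}.
\end{theorem}

For the lower bound define
\[
 A_d(n)=\begin{cases}
 2\binom{n-2}{2}&\text{if }d=3,\\[1mm]
 2\binom{n-r}{r+1}&\text{if }d=2r\ge4,\\[1mm]
 2\sum_{i=1}^3\binom{n-r-i}{r+1}&\text{if }d=2r+1\ge5.
 \end{cases}
\]

\begin{theorem}\label{thm:lower}
Let $d\ge3$ and $n\ge d+3$. Let $\mu$ be an absolutely continuous probability measure on $\RR^d$ with finite first moment, and let $O$ be an open ball contained in $\supp\mu$. For any positive $\nu_1,\dots,\nu_n$ with sum $1$ there are sites $y_1,\dots,y_n\in O$ and an adapted weight vector whose tessellation has at least $A_d(n)$ simple vertices in $O$.
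\end{theorem}

\begin{remark}\rm
Substituting the formula for $\Gamma$ gives
\begin{align*}
 B_3(n)&=2\tbinom{n-3}{2}+2(n-3)=2\tbinom{n-2}{2}=A_3(n),\\
 B_4(n)&=2\tbinom{n-3}{3}+2\tbinom{n-4}{2}+2(n-4)=2\tbinom{n-2}{3}=A_4(n),\\
 B_5(n)&=6\tbinom{n-4}{3}+2(n-5)=(n-5)^3+(n-5)=A_5(n).
\end{align*}
The two theorems thus determine the maximum in these dimensions, separately for every $\mu$ and all masses as in Theorem~\ref{thm:lower}. For $d\ge6$, comparing leading coefficients shows that $B_d(n)/A_d(n)$ tends to $(d-2)/2$ for even $d$ and to $(d-2)/3$ for odd $d$.
\end{remark}

\section{The upper bound via subcomplexes of polytopes}\label{sec:upper}

Our main tool is a lower bound on the number of edges in certain subcomplexes of a polytope.

\begin{lemma}\label{lem:edges}
Let $P\subset\RR^D$ be a $D$-polytope with $n$ facets, and let $\Delta$ be a non-empty subcomplex of its boundary with $v_0$ vertices and $v_1$ edges. Suppose that $\Delta$ is connected, that $H_1(\Delta;\RR)=0$, and that $\Delta\cap F$ is connected or empty for every facet $F$. Then
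\[
 v_1\ge 2v_0-2-(n-D).
\]
\end{lemma}

\begin{proof}
Let $E$ be the vector space of maps $\phi$ from the vertices of $\Delta$ to $\RR^D$ such that $\phi(v')-\phi(v)$ is a multiple of $v'-v$ for every edge $vv'$ of $\Delta$. We estimate $\dim E$ in two ways.

Let $N_F$ be a normal vector of the facet $F$. The number $N_F\cdot\phi(v)$ does not change along an edge of $\Delta\cap F$, so it is the same for all vertices $v$ of $\Delta\cap F$. These numbers, at most one per facet, determine $\phi$, because the normals of the facets through a vertex span $\RR^D$. Hence $\dim E\le n$.

Conversely, choose a real number $\tau_e$ for every edge $e=vv'$ of $\Delta$. There is a $\phi\in E$ with $\phi(v')-\phi(v)=\tau_e(v'-v)$ on all edges if and only if these increments sum to zero around every cycle. In that case $\phi$ is unique up to a translation. The cycle space of the graph of $\Delta$ has dimension $v_1-v_0+1$. Since $H_1(\Delta;\RR)=0$, it has a basis consisting of boundaries of $2$-faces. The sum around a $2$-face is parallel to that face, so its vanishing imposes at most two linear conditions on $(\tau_e)$. Hence
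\[
 n\ge\dim E\ge D+v_1-2(v_1-v_0+1),
\]
which is the claim.
\end{proof}

We now attach a polytope and a subcomplex to a tessellation. For $X=(\lambda,x,u,Q)\in\RR\times\RR^d\times\RR\times\RR$ put
\begin{align*}
 L_j(X)&=Q-2x\cdot y_j-2uw_j+\lambda(\norm{y_j}^2-w_j^2),&
 q(X)&=\norm{x}^2-u^2-\lambda Q,\\
 h_j(X)&=\norm{x-\lambda y_j}-(u+\lambda w_j),&
 \bar h_j(X)&=\norm{x-\lambda y_j}+(u+\lambda w_j).
\end{align*}
Expanding the squares gives
\begin{equation}\label{eq:id}
 h_j\bar h_j=q+\lambda L_j .
\end{equation}
Assume for the moment that
\begin{equation}\label{eq:sep}
 |w_i-w_j|<\norm{y_i-y_j}\quad\text{for all }i\ne j,
\end{equation}
that $n\ge d+3$, and that any $d+3$ of the linear forms $L_j$ are linearly independent. By \eqref{eq:sep} and the triangle inequality,
\begin{equation}\label{eq:tri}
 h_i+\bar h_j\ge0\quad\text{for all }i,j,\qquad\text{strictly if $i\ne j$ and $\lambda\ne0$.}
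\end{equation}

The cone $C=\{X:L_j(X)\ge0\text{ for all }j\}$ contains no line and has $(0,0,0,1)$ as an interior point. So $P=C\cap\{\sum_jL_j=1\}$ is a polytope of dimension $D=d+2$, and it is simple by the independence assumption. The point $S_j=(1,y_j,-w_j,\norm{y_j}^2-w_j^2)$ satisfies
\[
 L_i(S_j)=\norm{y_i-y_j}^2-(w_i-w_j)^2 .
\]
Thus each $F_j=P\cap\{L_j=0\}$ is a facet, and it contains a positive multiple of $S_j$. Finally, let
\[
 U(\lambda,x)=\begin{cases}
 \min_j\,(\norm{x-\lambda y_j}-\lambda w_j)&\text{if }\lambda\ge0,\\
 \max_j\,(\norm{x-\lambda y_j}-\lambda w_j)&\text{if }\lambda<0,
 \end{cases}
 \qquad K=\{X\in\partial P:u>U(\lambda,x)\},
\]
and let $\Delta$ be the complex of those proper faces of $P$ that do not meet $K$.

\begin{lemma}\label{lem:K}
Under these assumptions the following hold.
\begin{enumerate}
\item[a)] $K\cap F_i=F_i\cap\{h_i<0\}$ for every $i$. In particular, $K$ meets every proper face in a convex subset that is open in that face.
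\item[b)] The sets $\partial P\setminus K$ and $F_i\setminus K$ are contractible.
\item[c)] The complexes $\Delta$ and $\Delta\cap F_i$ are contractible.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Let $X\in F_i$. By \eqref{eq:tri}, as soon as one $h_j(X)$ is negative, all the numbers $\bar h_1(X),\dots,\bar h_n(X)$ are positive.

If $\lambda\ge0$, then $X\in K$ means that $h_j(X)<0$ for some $j$. In that case \eqref{eq:id} gives $h_i\bar h_i\le h_j\bar h_j<0$, so $h_i(X)<0$. The converse is immediate.

If $\lambda<0$, then $X\in K$ means that $h_j(X)<0$ for all $j$. This follows from $h_i(X)<0$, since now $h_j\bar h_j\le h_i\bar h_i<0$. Again the converse is immediate. The last assertion holds because $h_i$ is convex and continuous.

b) The function $h_i$ is positively homogeneous and unchanged by adding multiples of $S_i$. Hence $F_i\setminus K=F_i\cap\{h_i\ge0\}$ is star-shaped about the multiple of $S_i$ that lies in $F_i$.

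Every $L_j$ has coefficient $1$ in $Q$. Dropping the coordinate $Q$ is therefore a positively homogeneous homeomorphism from $\partial C$ onto $\RR^{d+2}$. It takes the set of positive multiples of points of $\partial P\setminus K$ to
\[
 W=\{(\lambda,x,u)\ne0: u\le U(\lambda,x)\}.
\]
Since $U$ is positively homogeneous and $U(0,0)=0$, the set $W$ is star-shaped about $(0,0,-1)$. Rescaling exhibits $\partial P\setminus K$ as a retract of a space homeomorphic to $W$, so it is contractible.

c) We remove the proper faces that meet $K$ one at a time, in order of decreasing dimension. When a face $G$ is removed, it is maximal in the remaining complex. If $G$ is a single point, it lies in $K$ and nothing needs to be done. Otherwise a) provides a point $o\in K$ in the relative interior of $G$. Radial projection from $o$ maps $G\setminus K$ into $\partial G\setminus K$, because $K\cap G$ is convex. It fixes $\partial G\setminus K$, and we extend it by the identity on the remaining faces.

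The composition of these maps is a retraction of $\partial P\setminus K$ onto $\Delta$. It maps $F_i\setminus K$ into $F_i$, so it also retracts $F_i\setminus K$ onto $\Delta\cap F_i$. A retract of a contractible space is contractible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Reduction to general position.} Fix any finite set of vertices. We first make them simple. Replace $w$ by $w+\eta\tilde w$ for a generic $\tilde w\in\RR^n$ and small $\eta>0$. Near a vertex $x_0$ of type $J$ write $(x,u)=(x_0,\min_jf_j(x_0))+\eta(\tilde x,\tilde u)$. For $j\in J$ the perturbed function $f_j(x)-u$, divided by $\eta$, converges locally in $C^1$ to
\[
 \nabla f_j(x_0)\cdot\tilde x-\tilde u-\tilde w_j ,
\]
while the other functions stay positive. The polyhedron on which all these limits are non-negative is non-empty and contains no line. It therefore has an extreme point, which is a corner because $\tilde w$ is generic. By stability the perturbed tessellation has a simple vertex near each of the chosen vertices.

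A second small perturbation preserves these simple vertices. It achieves that $|w_i-w_j|\ne\norm{y_i-y_j}$ for $i\ne j$ and that any $d+3$ of the $L_j$ are independent. For the latter, note that the coefficient vectors $(\norm{y}^2-w^2,-2y,-2w,1)$ span $\RR^{d+3}$ as $(y,w)$ varies, so the relevant determinants are non-zero polynomials. If $w_i-w_j>\norm{y_i-y_j}$, then $f_j>f_i$ everywhere and we delete site $j$. This leaves $n'\le n$ sites satisfying \eqref{eq:sep}. It suffices to bound the number $V$ of their simple vertices.

\emph{Vertices as crossings.} Let $x$ be a simple vertex of type $J$. Put $u=\min_jf_j(x)$ and $X=(1,x,u,\norm{x}^2-u^2)$, so that $q(X)=0$ and $h_j(X)=f_j(x)-u$. We have $\bar h_j(X)=2\norm{x-y_j}>0$ for $j\in J$, and $\bar h_j(X)>0$ for $j\notin J$ by \eqref{eq:tri}. So \eqref{eq:id} shows that $L_j(X)$ vanishes for $j\in J$ and is positive otherwise.

Within the hyperplane $\lambda=1$ we have $dq+dL_j=\bar h_j\,dh_j$ at $X$ for $j\in J$. These $d+1$ covectors are independent and do not involve $dQ$, whereas $dq$ does. Hence $dq$ and the $dL_j$, $j\in J$, are independent. It follows that
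\[
 \{\lambda=1,\ L_j=0\text{ for }j\in J\}
\]
is a line, on which the quadratic polynomial $q$ has a simple zero at $X$. By \eqref{eq:id}, the $h_j$ with $j\in J$ are negative on this line immediately to one side of $X$.

In particular there are at most two simple vertices of each type. If $n'\le d+2$, this gives $V\le2(d+2)\le d^2+d=B_d(d+3)\le B_d(n)$.

\emph{Counting.} Let $n'\ge d+3$ and form $P$, $K$ and $\Delta$ for the remaining sites. After rescaling, $X$ lies in the relative interior of an edge $e$ of $P$. By Lemma~\ref{lem:K}\,a) and the previous step, it is an endpoint of the non-empty interval $K\cap e$. The endpoint $v$ of $e$ on the other side of $X$ is not in $K$. Thus $v\in\Delta$ and $e\notin\Delta$, and the pair $(v,e)$ determines $X$ and hence $x$.

Since $P$ is simple, there are $Dv_0-2v_1$ pairs consisting of a vertex of $\Delta$ and an incident edge of $P$ that is not in $\Delta$. Lemma~\ref{lem:edges} applies by Lemma~\ref{lem:K}\,c) and yields
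\[
 V\le Dv_0-2v_1\le(D-4)v_0+4+2(n'-D)=(d-2)v_0+2(n'-d).
\]
The upper bound theorem gives $v_0\le\Gamma(n',d+2)\le\Gamma(n,d+2)$, which completes the proof.
\end{proof}

\section{The construction}\label{sec:lower}

Write $d+1=2r+k$, where $k=0$ if $d=3$, $k=1$ if $d$ is even, and $k=2$ if $d\ge5$ is odd. Then $r\ge2$. Let $S^k$ be the unit sphere in $\RR^{k+1}$. We first build affine functions with many corners on the cylinder $\RR^{2r}\times S^k$. We then realize them as a magnified detail of a tessellation, keeping $n-1$ parameters free to match the masses.

\subsection{A model on a cylinder}

Define families of subsets of $\{1,\dots,n\}$ by
\[
 \mathcal H_0=\{\emptyset\},\qquad
 \mathcal H_1=\{\{i\}:1\le i\le n\},\qquad
 \mathcal H_2=\{\{i,j\}:1\le j-i\le3\}.
\]

\begin{lemma}\label{lem:caps}
There are affine functions $\ell_1,\dots,\ell_n$ on $\RR^{k+1}$ whose restrictions to $S^k$ have two corners of each type $H\in\mathcal H_k$.
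\end{lemma}

\begin{proof}
For $k=0$ take $\ell_j=1$. For $k=1$ let the sets $S^1\cap\{\ell_j\le0\}$ be disjoint arcs of positive length.

For $k=2$ we use a sequence of tangent circles as in \cite{Coxeter}. Start with three mutually tangent caps with disjoint interiors. Given the caps up to number $j$, inscribe cap $j+1$ in an empty curvilinear triangle bounded by caps $j-2$, $j-1$ and $j$. This leaves an empty triangle bounded by caps $j-1$, $j$ and $j+1$, so the process continues. Caps $i$ and $j$ touch whenever $1\le j-i\le3$, and no third cap contains their point of contact.

Now enlarge all radii slightly. Each point of contact is replaced by two nearby transversal crossings, which lie outside all other caps. Choose $\ell_j$ so that $S^2\cap\{\ell_j\le0\}$ is the enlarged cap $j$.
\end{proof}

We call vectors $a_1,\dots,a_n\in\RR^m$ \emph{alternating} if $\det(a_{i_1},\dots,a_{i_m})>0$ whenever $i_1<\dots<i_m$.

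\begin{lemma}\label{lem:model}
Let $a_1,\dots,a_n\in\RR^{2r}$ be alternating and let the $\ell_j$ be as in Lemma~\ref{lem:caps}. For all large $R$ the functions
\[
 g_j(z,\omega)=a_j\cdot z+R^j\ell_j(\omega),\qquad (z,\omega)\in\RR^{2r}\times S^k,
\]
have at least $A_d(n)$ corners.
\end{lemma}

\begin{proof}
Let $\omega^*$ be one of the corners of type $H\in\mathcal H_k$ from Lemma~\ref{lem:caps}. Let $I=\{i_1<\dots<i_{2r}\}$ be a union of $r$ disjoint pairs $\{i,i+1\}$, and suppose that $l=\max I$ is smaller than $\min H$. Here $\min\emptyset=n+1$.

Substitute $z=R^l\tilde z$. As $R\to\infty$, the function $R^{-\max(j,l)}g_j$ converges locally in $C^1$ to
\begin{equation}\label{eq:limit}
 a_j\cdot\tilde z\quad(j<l),\qquad
 a_l\cdot\tilde z+\ell_l(\omega)\quad(j=l),\qquad
 \ell_j(\omega)\quad(j>l).
\end{equation}
Define $\bar z\in\RR^{2r}$ by
\[
 a\cdot\bar z=-\frac{\det(a_{i_1},\dots,a_{i_{2r-1}},a)}{\det(a_{i_1},\dots,a_{i_{2r}})}\qquad\text{for all }a\in\RR^{2r}.
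\]
Then $a_l\cdot\bar z=-1$ and $a_i\cdot\bar z=0$ for $i\in I\setminus\{l\}$. If $j<l$ and $j\notin I$, an odd number of elements of $I\setminus\{l\}$ exceed $j$, so $a_j\cdot\bar z>0$.

Since $\ell_l(\omega^*)>0$, the functions \eqref{eq:limit} vanish at $(\ell_l(\omega^*)\bar z,\omega^*)$ for $j\in I\cup H$ and are positive there otherwise. The Jacobian of the vanishing functions is block triangular with invertible diagonal blocks. So this point is a corner of type $I\cup H$, and by stability it yields a corner of the $g_j$ for large $R$. Different choices of $(I,\omega^*)$ give corners that differ in type or in the limit of their $\omega$-coordinate.

It remains to count. The set $\{1,\dots,N\}$ contains $\binom{N-r}{r}$ unions of $r$ disjoint consecutive pairs. We have therefore found
\[
 2\sum_{H\in\mathcal H_k}\binom{\min H-1-r}{r}
\]
corners. The identity $\sum_{c=1}^N\binom{c-1-r}{r}=\binom{N-r}{r+1}$ shows that this equals $A_d(n)$. For $k=2$ it is applied with $N=n-1$, $n-2$ and $n-3$.
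\end{proof}

The masses will constrain one coordinate of the vectors $a_j$. Given $\alpha_1<\dots<\alpha_n$ and $t=(t_1,\dots,t_{n-1})$ with $t_1<\dots<t_{n-1}$, put
\begin{equation}\label{eq:s}
 s_1(t)=0,\qquad s_{j+1}(t)=s_j(t)-t_j(\alpha_{j+1}-\alpha_j).
\end{equation}

\begin{lemma}\label{lem:alt}
For every strictly increasing $t$ there are $\alpha_1<\dots<\alpha_n$ and $a_1',\dots,a_n'\in\RR^{2r-4}$ such that the vectors $a_j=(1,\alpha_j,\alpha_j^2,s_j(t),a_j')$ are alternating.
\end{lemma}

\begin{proof}
Consider the first four coordinates and choose the $\alpha_j$ successively. For $i_1<i_2<i_3<j$ the determinant of the corresponding four vectors is a quadratic polynomial in $\alpha_j$, since $s_j$ is affine in $\alpha_j$. Its leading coefficient is
\[
 -\det\bigl((1,\alpha_i,s_i)\bigr)_{i=i_1,i_2,i_3}.
\]
This is positive, because the slopes $-t_i$ of the chain of points $(\alpha_i,s_i)$ decrease strictly. So all these determinants are positive once $\alpha_j$ is large.

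To add a further coordinate to an alternating sequence, append $M^j$ to its $j$-th vector. For large $M$ each new determinant is dominated by the highest power of $M$, whose coefficient is one of the previous positive determinants. We repeat this $2r-4$ times.
\end{proof}

\subsection{Realizing the model with adapted weights}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
After a similarity we may assume that $O$ is the ball of radius $2$ about the origin. The sites will lie near the first unit vector $e_1$, and the vertices near the origin.

\emph{Choice of parameters.} Put
\[
 \theta(x)=\frac{x-e_1}{\norm{x-e_1}},\qquad \xi(x)=\frac{\theta_2(x)}{1+\theta_1(x)} .
\]
The function $\xi$ is defined and continuous off a ray. It takes every real value and is constant on rays from $e_1$. Its level sets are cones over hyperplane sections of the unit sphere, so they are null sets. As $e_1$ is an interior point of $\supp\mu$, the distribution function $F(\tau)=\mu(\xi\le\tau)$ is continuous and strictly increasing. Define $t_1^*<\dots<t_{n-1}^*$ by
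\[
 F(t_j^*)=\nu_1+\dots+\nu_j .
\]
Apply Lemma~\ref{lem:alt} to $t^*$ to obtain $\alpha_j$, $a_j'$ and $a_j$. Fix $R$ as in Lemma~\ref{lem:model} and write $R^j\ell_j(\omega)=b_j\cdot\omega+\beta_j$.

Let $T=\prod_j[t_j^*-\delta,t_j^*+\delta]$, with $\delta>0$ so small that all $t\in T$ are strictly increasing. Split $\RR^d=\RR\times\RR\times\RR^{2r-4}\times\RR^{k+1}$. For $t\in T$ and small $\eps>0$ set
\begin{equation}\label{eq:sites}
\begin{split}
 y_j&=\bigl(1+\eps s_j(t),\ \eps\alpha_j,\ -\tfrac12\eps^3a_j',\ -\tfrac12\eps^4b_j\bigr),\\
 w_j&=\bigl(\norm{y_j}^2+\eps^4-\eps^6\beta_j\bigr)^{1/2}.
\end{split}
\end{equation}
The sites are distinct and lie in $O$. Uniformly in $t\in T$,
\begin{equation}\label{eq:w}
 w_j=1+\eps s_j(t)+\tfrac12\eps^2\pi_j,\qquad\text{where }\pi_j=\alpha_j^2+O(\eps).
\end{equation}

\emph{The masses.} For fixed $x$ at which $\xi$ is defined, \eqref{eq:sites} and \eqref{eq:w} give
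\[
 f_j(x)=\norm{x-e_1}-1-\eps\,(1+\theta_1(x))\bigl(s_j(t)+\alpha_j\xi(x)\bigr)+O(\eps^2),
\]
uniformly in $t$. By \eqref{eq:s}, the index $j$ is the unique maximizer of $s_j(t)+\alpha_j\xi$ when $t_{j-1}<\xi<t_j$, where $t_0=-\infty$ and $t_n=\infty$. Let
\[
 M_j(\eps,t)=\sum_{i\le j}\mu(\Vor_w(i)),\qquad 1\le j\le n-1 .
\]
For small $\eps>0$ this is continuous in $(\eps,t)$ by dominated convergence, since cells overlap only in null sets. By the expansion above and dominated convergence, it extends continuously to $\eps=0$ with $M_j(0,t)=F(t_j)$. The convergence as $\eps\to0$ is then uniform on the compact set $T$.

For small $\eps$, therefore, $M_j(\eps,t)-F(t_j^*)$ is negative on the face $t_j=t_j^*-\delta$ of $T$ and positive on the face $t_j=t_j^*+\delta$. The Poincar\'e--Miranda theorem \cite{Kulpa} states that $n-1$ continuous functions on a box in $\RR^{n-1}$ with this sign pattern have a common zero. Call it $t^\eps$. For $t=t^\eps$ the weights \eqref{eq:sites} are adapted. Moreover $t^\eps\to t^*$ as $\eps\to0$, by uniform convergence and the strict monotonicity of $F$. From now on $t=t^\eps$.

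\emph{The vertices.} Write $z=(z_1,z_2,z_3,z_4,z')\in\RR^{2r}$. To $(z,\omega)\in\RR^{2r}\times S^k$ assign the point $(x,u)\in\RR^{d+1}$ given by
\begin{equation}\label{eq:chart}
 x=\bigl(\eps^4z_3-\tfrac12\eps^5z_4,\ -\tfrac12\eps^5z_2,\ \eps^3z',\ \rho\,\omega\bigr),\qquad u=-\eps^4z_3,
\end{equation}
where $\rho>0$ is determined by
\begin{equation}\label{eq:rho}
 \norm{x}^2-u^2-2(x_1+u)-\eps^4=\eps^6z_1 .
\end{equation}
Solving \eqref{eq:rho} shows that $\rho^2$ equals $\eps^4$ plus $\eps^5$ times a polynomial in $\eps$ and $z$. So on any bounded open set of $z$, the number $\rho$ exists for small $\eps$, and $\eps^{-2}\rho\to1$ in $C^1$. Equations \eqref{eq:chart} and \eqref{eq:rho} also express $(z,\omega)$ smoothly in terms of $(x,u)$. The assignment is thus a diffeomorphism onto an open subset of $\RR^{d+1}$.

Using \eqref{eq:sites}--\eqref{eq:rho} and $x_1+u=-\frac12\eps^5z_4$, we compute
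\begin{align*}
 \norm{x-y_j}^2-(u+w_j)^2
 &=\norm{x}^2-u^2-2x\cdot y_j-2uw_j-\eps^4+\eps^6\beta_j\\
 &=\eps^6\bigl(z_1+\alpha_jz_2+\pi_jz_3+s_j(t^\eps)z_4+a_j'\cdot z'+\eps^{-2}\rho\,b_j\cdot\omega+\beta_j\bigr).
\end{align*}
The expression in parentheses converges locally in $C^1$ to the function $g_j$ of Lemma~\ref{lem:model}. By stability, for small $\eps$ the left-hand sides have at least $A_d(n)$ corners, all of which tend to $(0,0)$.

Near $(0,0)$ there are no sites, and the left-hand side is $f_j(x)-u$ multiplied by the smooth positive function $\norm{x-y_j}+u+w_j$. These corners therefore give simple vertices in $O$. The vertices are distinct, because $u=\min_jf_j(x)$ at each corner.
\end{proof}

\begin{remark}\rm
For even $d=2r$, any $r+1$ cells of this partition have a common vertex. In $\RR^4$, for example, every three cells meet. To see this, let $J$ be a set of $r+1$ indices. If $\max J\le2r$, use $I=\{1,\dots,2r\}$ and $H=\{2r+1\}$ in the proof of Lemma~\ref{lem:model}. Otherwise take $H=\{\max J\}$ and cover the other $r$ indices by $r$ disjoint consecutive pairs below $\max J$.
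\end{remark}

\section{Discussion and outlook}\label{sec:discussion}

We have proved an upper bound theorem for the vertices of optimal transport partitions with Euclidean cost in every dimension $d\ge3$. In dimensions $3$, $4$ and $5$ it is exact for all $n\ge d+3$, and under the assumptions of Theorem~\ref{thm:lower} the maximum depends neither on the source measure nor on the masses. Several questions remain.

\begin{itemize}
\item We do not know the maximum for $d\ge6$. The construction uses an arrangement of caps on $S^k$ with $k\le2$, and larger values of $k$ may give more vertices. One then needs polytopes with many edges that cut a sphere while their endpoints stay outside it. Chen and Padrol \cite{CP} found obstructions to related properties for cyclic polytopes, so $B_d(n)$ may fail to be sharp in high dimensions.

\item Our sites are tightly clustered and the construction involves very different scales. Theorem~\ref{thm:lower} says nothing about well-spread or random sites.

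\item The lower bound concerns methods that list the vertices of the partition. It does not bound the running time of methods that only determine the cell of each point of a grid, as in the subpixel integration of \cite{HS}.
\end{itemize}

\end{document}
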